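# Streaming the partial-transpose moment hierarchy at relative accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moments $p_j=\operatorname{Tr}[(\rho^{T_B})^j]$ of a partially transposed state typically decay exponentially with $j$, so a fixed additive error leaves high orders unresolved. Huang, Wang, Yuan and Zhang estimate $p_2,\dots,p_K$ to additive error $\varepsilon$ from $O(K\log K/\varepsilon^2)$ copies, with quantum memory independent of $K$. Here we make the error decay with the moments. For any chosen $\lambda\in(0,1]$ and every $n$-qubit state, a streaming protocol estimates each $p_j$ within $\varepsilon\max\{\lambda,\|\rho^{T_B}\|\}^j$. It uses $O(n/\lambda^2)$ active qubits and $\operatorname{poly}(1/\lambda)\,[K+(1-\lambda)K^2]/\varepsilon^2$ copies, and this copy count is optimal for each fixed $\lambda$. At $\lambda=1$ the logarithm disappears. For fixed $\lambda<1$, a bound exponential in $K$ becomes quadratic. The same circuit estimates the most negative eigenvalue of $\rho^{T_B}$ at a polynomial cost independent of the dimension.

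## 1 Introduction

A negative eigenvalue of the partial transpose $R=\rho_{AB}^{T_B}$ certifies that $\rho_{AB}$ is entangled [1,2]. Since $R$ need not be a state, its spectrum is usually probed through the partial-transpose (PT) moments [3,4],

$$p_j=\operatorname{Tr}R^j,\qquad j\ge2. \tag{1}$$

Each moment is the expectation of a permutation on $j$ copies [5]. Huang, Wang, Yuan and Zhang [6] showed that these copies can arrive one at a time. Their circuit has $2n+1$ qubits and estimates $p_2,\dots,p_K$ to additive error $\varepsilon$ from $O(K\log K/\varepsilon^2)$ copies. They proved a lower bound of $\Omega(K/\varepsilon^2)$ and left the gap open.

The additive error is a more serious limitation than the logarithm. The moments satisfy $|p_j|\le\|R\|^{j-2}$, and the operator norm $\|R\|$ approaches one only near pure product states. For a Bell pair it is $1/2$, so the estimate zero already meets the guarantee at every order above $2+\log_2(1/\varepsilon)$. We therefore fix a resolution $\lambda\in(0,1]$ and require

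$$|\widehat p_j-p_j|\le\varepsilon\Lambda^j\quad(2\le j\le K),\qquad \Lambda=\max\{\lambda,\|R\|\}. \tag{2}$$

For $\lambda=1$ this is the task of [6]. For $\lambda\le\|R\|$ it gives every even moment to relative error $\varepsilon$, and every odd moment within $\varepsilon\operatorname{Tr}|R|^j$. The theorem of [6] reaches (2) with $O(\lambda^{-2K}K\log K/\varepsilon^2)$ copies.

Other approaches have related limitations. The simultaneous estimators for ordinary moments [7,8] and extrapolation by Newton's identities [9] give additive guarantees. Without quantum memory, even one PT moment can require a number of copies growing with the dimension [10]. Density matrix exponentiation [11] and its virtual form [12] give stable access to the spectrum of $\rho$ itself. Wei et al. [13] extended exponentiation to $R$, but their copy bound grows with the dimension of the transposed subsystem.

We avoid this dependence by transposing only the dominant subspace of the marginal $\rho_B$. This subspace is unknown, but its dimension is bounded in terms of $\lambda$. The circuit stores an antisymmetric state that fills it except for one hole, on which operators act by their transposes. The remaining dimensions enter exactly, through a convergent series.

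The hole representation was used by Miyazaki, Soeda and Murao [14] to conjugate an unknown unitary. Bene Watts et al. [15] gave a streaming preparation of the antisymmetric state on the support of an unknown density matrix. We combine these ideas with the product rule of [6] and a rescaling step that makes the series efficiently samplable. The result achieves (2) with order-independent memory and optimal copy dependence on $K$ and $\varepsilon$.

## 2 Results

Throughout, $X^\Gamma=X^{T_B}$. The symbol $C_\lambda$ denotes a bound of the form $(2/\lambda)^C$, where $C$ is an absolute constant that may change between occurrences.

### 2.1 Resolvent representation of partial-transpose moments

For any positively oriented simple contour enclosing the spectrum of $R$,

$$p_j=\frac1{2\pi i}\oint z^jg(z)\,dz,\qquad g(z)=\operatorname{Tr}\big[(z-R)^{-1}-z^{-1}I\big]. \tag{3}$$

Set $\delta=(\lambda/8)^2$. Let $P$ be the spectral projector of $\rho_B$ above a threshold in $[\delta/2,\delta]$. Its range $V$ has dimension $r\le2/\delta$. Write $Q=I_A\otimes P^T$ and $Q^\perp=I-Q$. The block $D=Q^\perp RQ^\perp$ has norm at most $\delta$.

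For $|z|>\delta$, put $T_m=QRQ^\perp D^mQ^\perp RQ$ and

$$H(z)=QRQ+\sum_{m\ge0}\frac{T_m}{z^{m+1}},\qquad E(z)=\frac{H(z)}z+\sum_{m\ge0}\frac{(m+1)T_m}{z^{m+2}}. \tag{4}$$

Off the spectrum of $R$, block inversion gives

$$g(z)=\sum_{m\ge1}\frac{\operatorname{Tr}D^m}{z^{m+1}}+\operatorname{Tr}\big[(z-H(z))^{-1}E(z)\big], \tag{5}$$

where the inverse acts on the range of $Q$. Supplementary Note 4 contains the derivation.

### 2.2 Streaming circuit

The inverse in (5) acts on $A\otimes\overline V$, whereas copies of $\rho$ supply vectors in $V$. The conjugate space is represented by an isometry $\iota:\overline V\to\wedge^{r-1}V$. If $Y$ is supported on $A\otimes V$, then

$$\mathcal L(Y)\,\iota=\iota\,Y^\Gamma,\qquad \mathcal L(Y)=\operatorname{Tr}_BY-\sum_{k=1}^{r-1}Y_{AB_k}, \tag{6}$$

with identity factors suppressed. The operator $\mathcal L(Y)$ contains no transposition and can be generated by swaps.

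The circuit retains one $A$ register and $r-1$ registers of type $B$. A workspace of $O(n)$ qubits produces weighted states with mean $H(z)^\Gamma$. Each interacts weakly with the retained registers and is discarded. A random number of these interactions implements the inverse in expectation.

### 2.3 One data set estimates an octave of moment orders

**Lemma 1 (Streaming resolvent estimator).** *Fix $\lambda\in(0,1]$. There is a calibration procedure of expected copy cost $C_\lambda$ after which, with probability at least $0.99$, the following hold for a fixed but unknown $\kappa\in[1/2,1]$.*

1. *The number $\kappa$ has an unbiased estimator whose modulus and expected copy cost are at most $C_\lambda$.*
2. *For $\lambda/4\le|z|\le2$ and $0<\eta\le1$, a circuit of expected copy cost $C_\lambda/\eta^2$ returns a number $s$ with $|s|\le C_\lambda/\eta$. If $z$ has distance at least $\eta$ from the spectrum of $R$, then $\mathbb E s=\kappa g(z)$.*

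*All circuits use $O(n/\lambda^2)$ active qubits. The resource bounds hold even if calibration fails or the distance condition is violated.*

For orders between $J$ and $2J$, we sample (3) on a contour at distance of order $1/J$ from the spectrum. The integrand concentrates on arcs of length $O(1/J)$, which cancels the factor $1/\eta$. The estimators of orders $j$ and $j+2$ are then close on every sample, so no union bound over individual orders is needed.

### 2.4 Quantum memory and copy complexity

**Theorem 1 (Simultaneous estimation at relative accuracy).** *There is an absolute constant $C$ such that, for all $K\ge2$, $\varepsilon\in(0,1)$ and $\lambda\in(0,1]$, a streaming protocol with $O(n/\lambda^2)$ active qubits uses*

$$N_{\rm total}\le\Big(\frac2\lambda\Big)^{C}\,\frac{K+(1-\lambda)K^2}{\varepsilon^2} \tag{7}$$

*copies and satisfies (2) with probability at least $2/3$ for every $n$-qubit bipartite state.*

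The protocol needs no assumption on ranks or spectral gaps, and no knowledge of $\|R\|$. Its copy dependence on $K$ and $\varepsilon$ cannot be improved, even with unlimited memory.

**Proposition 1 (Minimax converse).** *Let $\varepsilon\le1/20$ and $2^n\ge6/\lambda$. Any protocol that estimates $p_K$ within $\varepsilon\Lambda^K$, with probability at least $2/3$ for every state, needs*

$$N_{\rm total}\ge\frac{K+(1-\lambda)K^2}{3600\,\lambda\,\varepsilon^2}.$$

The next statement shows that Theorem 1 does not follow by post-processing an additive guarantee.

**Proposition 2 (Limit of additive data).** *Let $d\ge2$ be an integer, $\lambda=1/d$, $\varepsilon<1/4$ and $a=d^2\ln(2d)/K\le1$. There are two states whose PT moments differ by at most $2da^d$ at every order, but for which no common estimate of $p_K$ satisfies (2).*

For fixed $d$, such post-processing would need additive accuracy $O(K^{-d})$, at a cost of $\Omega(K^{2d})$ copies. Theorem 1 uses $O(K^2)$ copies at constant $\varepsilon$.

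Part of the improvement is available with memory independent of $\lambda$.

**Proposition 3 (Fixed memory).** *The following guarantees hold with probability at least $2/3$.*

*(a) With $2n+1$ qubits, additive error $\varepsilon$ at all orders is achieved from $O((K+L\log L)/\varepsilon^2)$ copies, where $L=\min\{K,\log_2(4/\varepsilon)\}$.*

*(b) For every integer $\ell\ge1$, accuracy (2) is achieved with $O(\ell n)$ qubits and $(2/\lambda)^{O(\ell K^{1/\ell})}/\varepsilon^2$ copies.*

**Table 1. Resources for the hierarchy through order $K$.**

| Approach | Error at order $j$ | Active qubits | Copies, in units of $\varepsilon^{-2}$ |
|---|---|---|---|
| Ref. [6] | $\varepsilon$ | $2n+1$ | $O(K\log K)$ |
| Proposition 3(a) | $\varepsilon$ | $2n+1$ | $O(K+L\log L)$ |
| Theorem 1, $\lambda=1$ | $\varepsilon$ | $O(n)$ | $\Theta(K)$ |
| Ref. [6] at accuracy $\varepsilon\lambda^K$ | $\varepsilon\Lambda^j$ | $2n+1$ | $O(\lambda^{-2K}K\log K)$ |
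| Theorem 1, fixed $\lambda<1$ | $\varepsilon\Lambda^j$ | $O(n)$ | $\Theta(K^2)$ |

### 2.5 Entanglement information from the resolvent

Evaluating $g$ near the negative real axis gives a quantitative test of the positive partial transpose criterion.

**Corollary 1.** *Let $\nu=\max\{0,-\lambda_{\min}(R)\}$ and $0<\gamma\le1/2$. A streaming protocol with $O(n/\gamma^2)$ active qubits estimates $\nu$ within $\gamma$, with probability at least $2/3$, from $\gamma^{-O(1)}$ copies.*

## 3 Discussion

Order-independent memory suffices to resolve high PT moments on their natural scale. The number of stored registers depends on the smallest spectral scale of interest. Raising the order or the precision only lengthens the stream.

The protocol needs more than the $2n+1$ qubits of [6]. At exactly that width, Proposition 3(a) closes the logarithmic gap when $\log(1/\varepsilon)=O(K/\log K)$, and we do not settle the case of smaller $\varepsilon$. We also do not know whether (7) is attainable with $O(n)$ qubits uniformly in $\lambda$. The exponent $C$ is large and has not been optimized. Gate counts and device noise are not analysed.

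## 4 Methods

### 4.1 Problem setting and resource definitions

We use the model of [6]. Independent copies arrive on request, and measurement, reset and classical feed-forward are allowed. All occupied qubits count towards active memory, including the incoming copy. Classical storage and known operations on the active qubits are free.

We use Lemma 1 of [6] in the following form. A circuit on $2n+1$ qubits consumes $J$ copies and returns $\pm1$-valued variables with means $p_2,\dots,p_J$. We call it the *parity circuit*.

### 4.2 Spectral bounds

Let $x_1\ge x_2\ge\cdots$ be the eigenvalues of $R$, and let $F$ denote a swap. We need three standard facts.

**(F1)** Partial transposition preserves the Hilbert–Schmidt norm $\|\cdot\|_2$. Hence $\sum_i x_i^2\le1$ and $|p_j|\le\|R\|^{j-2}$.

**(F2)** If $\sigma_{AB}\ge0$, then $\|\sigma^\Gamma\|\le\|\sigma_B\|$. Indeed, the maps $X\mapsto\operatorname{Tr}(X)I\pm X^T$ have Choi matrices $I\pm F\ge0$. Applying them to $A$ and transposing the result gives $I\otimes\sigma_B^T\pm\sigma^\Gamma\ge0$.

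**(F3)** Every $x_i$ is at least $-1/2$. By convexity it suffices to consider pure states. Their negative PT eigenvalues are $-s_as_b$, with $a\ne b$ and Schmidt coefficients satisfying $\sum_a s_a^2=1$.

### 4.3 Weighted routines

A *routine* is a streaming circuit that takes an input register and returns an output register with a complex *score* $s$. Either register may be empty. If its quantum instrument is $\mathcal I$, it *represents* the linear map $\int s\,\mathcal I(ds)$. It has *weight* $w$ if $|s|\le w$ always, and *cost* $c$ if it uses at most $c$ copies in expectation on every input.

A *sampler* for $Y$ has no input and satisfies $\mathbb E[s\sigma]=Y$, where $\sigma$ is its conditional output state. Its score alone has mean $\operatorname{Tr}Y$. A *PT sampler* for $G$ is a sampler for $G^\Gamma$, so a fresh copy is a PT sampler for $R$. A *multiplier* for $M$ represents $X\mapsto MX$.

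We use the usual rules of quasiprobability sampling.

**(R1)** Under composition and tensor products, weights multiply and costs add.

**(R2)** Suppose that $\Phi_x$ has weight $w_x$ and cost $c_x$. For a known complex measure $\mu$ and any $w\ge\int w_x\,d|\mu|$, the map $\int\Phi_x\,d\mu$ has weight $w$ and cost $w^{-1}\int w_xc_x\,d|\mu|$. To obtain it, choose $x$ with probability $w_x\,d|\mu|/w$ and multiply the score by $w/w_x$ times the phase of $\mu$. With the remaining probability, return score zero.

**(R3)** Conjugating the score of a multiplier for $M$ gives $X\mapsto XM^\dagger$.

**(R4)** A known $M$ has a multiplier of weight $2\|M\|$ and cost zero. Every contraction is the average of two unitaries, so it suffices to treat a unitary $U$. Apply $U$ controlled by a qubit in $|+\rangle$. Measure that qubit in the Pauli $X$ or $Y$ basis with equal probability, and score $2$ or $2i$ times the outcome, respectively. This extracts twice the $|1\rangle\langle0|$ block, which is the input multiplied on the left by $U$.

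### 4.4 Fixed functions

We fix three smooth real functions.

- The function $f_{\rm id}$ has compact support and equals $x$ on $[-1,1]$.
- The function $f_{\rm inv}$ equals $1/x$ for $|x|\ge1$.
- The function $\phi\ge0$ vanishes outside $(-3/4,3/4)$ and satisfies $\sum_{k\in\mathbb Z}\phi(x-k)=1$. In particular, $\phi=1$ on $[-1/4,1/4]$.

Each is square integrable together with its first three derivatives. By Cauchy–Schwarz, each has a representation $f(x)=\int\widehat f(t)e^{itx}dt$ with $\int(1+t^2)|\widehat f(t)|\,dt<\infty$.

# Supplementary Information

## Supplementary Note 1. Functions of a sampled operator

The following lemma is a variant of the exponentiation methods of [11–13], combined with Fourier synthesis as in [16].

**Lemma S1.** *Let $Y$, on a register $S$, have a sampler of weight $w$ and cost $c$. Let $\mathcal J$ be a known operator on $\mathcal T\otimes S$, and $M_0$ a known Hermitian operator on $\mathcal T$. With $\operatorname{Re}$ denoting the Hermitian part, put*

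$$M=M_0+\operatorname{Re}\operatorname{Tr}_S[\mathcal J(I\otimes Y)],\qquad W=\|M_0\|+w\|\mathcal J\|.$$

*(a) For $f\in\{f_{\rm id},f_{\rm inv},\phi\}$ and $\eta>0$, there is a multiplier for $f(M/\eta)$ of weight $O(1)$ and cost $O(c(1+W^2/\eta^2))$.*

*(b) Using $L$ sampler calls, a quantum channel approximates controlled-$e^{i\pi M}$ within $O(W^2/L)$ in diamond norm.*

*Besides $\mathcal T$, both constructions need only a control qubit and the workspace of one sampler call.*

*Proof.* For a sampler output $(s,\sigma)$, define the known Hermitian operator $h_s=M_0\otimes I+\operatorname{Re}(s\mathcal J)$. Then

$$\|h_s\|\le W,\qquad \mathbb E\operatorname{Tr}_S[h_s(I\otimes\sigma)]=M. \tag{S1}$$

For (a), we may assume $W>0$. Fix $t\ne0$, and set $\tau=1/(W^2t)$ and $a=\sqrt{1+\tau^2W^2}$. Prepare the control in $|+\rangle$.

One step calls the sampler, applies a controlled random unitary whose mean is the contraction $(I+i\tau h_s)/a$, and discards $S$. By (S1), the step multiplies the $|1\rangle\langle0|$ block on the left by $(I+i\tau M)/a$.

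Perform a Poisson number of steps with mean $aW^2t^2$. The mean factor is exactly

$$\exp\!\Big[aW^2t^2\Big(\frac{I+i\tau M}{a}-I\Big)\Big]=e^{-(a-1)W^2t^2}e^{itM}.$$

Here $(a-1)W^2t^2\le1/2$. Measuring the control as in (R4) and rescaling the score gives a multiplier for $e^{itM}$ of weight $2\sqrt e$ and cost $c(1+W^2t^2)$. Apply (R2) to $f(M/\eta)=\int\widehat f(t)e^{itM/\eta}dt$.

For (b), perform $L$ steps of controlled-$\exp(i\pi h_s/L)$. By (S1), each averaged step agrees to first order with controlled-$\exp(i\pi M/L)$. Both Taylor remainders have diamond norm $O(W^2/L^2)$, and the errors add. ∎

## Supplementary Note 2. Products and rescaling

Part (a) below is the product rule underlying [6]. Part (b) replaces the weight of a factor by its Hilbert–Schmidt norm, which can be much smaller.

**Lemma S2.** *Let $G_1,G_2$ have PT samplers of weights $w_1,w_2$ and costs $c_1,c_2$.*

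*(a) The product $G_1G_2$ has a PT sampler of weight $4w_1w_2$ and cost $c_1+c_2$.*

*(b) Let $G$ be Hermitian, with a PT sampler of weight $w$ and cost $c$. If $\|G\|_2\le\eta$ for a known $\eta$, then $G_1GG_2$ has a PT sampler of weight $O(\eta w_1w_2)$ and cost $c_1+c_2+O(c(1+w^2/\eta^2))$.*

*Each construction adds $O(n)$ qubits to the largest workspace of its constituents.*

*Proof.* Let $F_A$ and $F_B$ be the subsystem swaps between registers $A_1B_1$ and $A_2B_2$. We claim that

$$(G_1GG_2)^\Gamma=\operatorname{Tr}_2\big[F_B\,(G^\Gamma)_{A_2B_1}\,(G_1^\Gamma\otimes G_2^\Gamma)\,F_A\big]. \tag{S2}$$

By linearity, take $G_i^\Gamma=a_i\otimes b_i$ and $G^\Gamma=a\otimes b$. Since $\operatorname{Tr}_2[(X\otimes Y)F]=XY$ and $\operatorname{Tr}_2[F(X\otimes Y)]=YX$, both sides equal $a_1aa_2\otimes b_2bb_1$.

For (a), set $G=I$ and implement the two swaps by (R3) and (R4).

For (b), $G^\Gamma$ is Hermitian and $\|G^\Gamma\|\le\|G\|_2\le\eta$. Thus $G^\Gamma=\eta f_{\rm id}(G^\Gamma/\eta)$. Lemma S1(a), with $\mathcal J$ a swap, supplies its multiplier on $A_2B_1$ with weight $O(\eta)$. Insert this multiplier in (S2). ∎

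A product of many factors is formed from left to right in one accumulator. Its memory does not grow with the number of factors.

## Supplementary Note 3. The dominant subspace

### Calibration

Divide $[\delta/2,\delta]$ into $q=\lceil2/\delta\rceil+1$ intervals of half-width $h=\delta/(4q)$. At most $2/\delta$ eigenvalues of $\rho_B$ reach $\delta/2$, so some interval has no eigenvalue in its interior.

For each midpoint $\theta$, use Lemma S1(a) to estimate

$$\operatorname{Tr}\big[\phi\big((\rho_B-\theta)/h\big)\rho_B\big]$$

within $\delta/8$. This quantity vanishes for an empty interval. It is at least $\delta/2$ if an eigenvalue lies within $h/4$ of $\theta$. Choose the midpoint with the smallest estimate. If all estimates are accurate, no eigenvalue lies within $h/4$ of it.

Let $P$ project onto the eigenvalues above this $\theta$. The partition of unity gives the exact identity

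$$P^\perp=\sum_{k=0}^{4q}\phi\Big(\frac{\theta-\rho_B}{h}-k-\frac12\Big).$$

Hence $P^\perp$ and $P$ have multipliers of weight $O(1/\delta)$ and cost $C_\lambda$. Moreover,

$$P=\frac2\delta f_{\rm inv}\Big(\frac{2\rho_B}\delta\Big)P\rho_B,$$

so $P$ has a sampler of weight and cost $C_\lambda$. Estimate $r=\operatorname{Tr}P$ within $1/3$ and round to the nearest integer in $[0,2/\delta]$.

By Hoeffding's inequality, $C_\lambda$ samples make all these estimates accurate with probability at least $0.99$. We condition on this event when asserting what a routine represents. The resource bounds depend only on the chosen parameters and hold regardless.

### Powers of the small block

The partial transposes of the four blocks of $R$ are $P\rho P$, $P\rho P^\perp$, $P^\perp\rho P$ and $P^\perp\rho P^\perp$. Each block therefore has a PT sampler of weight $O(\delta^{-2})$ and cost $C_\lambda$. By (F1) and (F2), $\|D\|_2\le1$ and $\|D\|\le\delta$.

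**Lemma S3.** *For $m\ge1$, the operator $D^m$ has a PT sampler of weight $C_\lambda(\lambda/8)^m$, cost $C_\lambda m$ and memory $O(n)$.*

*Proof.* Lemma S2(a) gives a PT sampler for $D^k$ of weight and cost $\delta^{-O(k)}$. Apply Lemma S2(b) to $D\,D^kD$, using $\|D^k\|_2\le\delta^{k-1}$. The resulting PT sampler for $D^{k+2}$ has cost $\delta^{-O(k)}$ and weight $c_0\delta^{k-5}$, where $c_0$ is independent of $k$.

Since $\delta\le1/64$, a sufficiently large absolute constant $k$ satisfies

$$4c_0\delta^{k-5}\le\delta^{(k+2)/2}=(\lambda/8)^{k+2}.$$

Write $m=a(k+2)+b$ with $0\le b<k+2$. Multiply $a$ of these blocks and $b$ single factors by Lemma S2(a). ∎

For $|z|\ge\lambda/4$, rule (R2) now applies to the series in (4), because $\sum_m(m+1)^22^{-m}$ converges. Thus $H(z)$ and $E(z)$ have PT samplers of weight and cost $C_\lambda$, with memory $O(n)$. The first sum in (5) has an unbiased estimator with the same bounds.

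### The filled antisymmetric state

Suppose $r\ge1$, and let $|\Psi\rangle$ be a unit vector spanning $\wedge^rV$. As in [15], we seek this state from a stream of copies. Here $V$ need not be the whole support, and the sampler must be exact up to a scalar.

**Lemma S4.** *For some $\kappa\in[1/2,1]$, the operator $\kappa|\Psi\rangle\langle\Psi|$ has a sampler of weight and cost $C_\lambda$ and memory $O(rn)$.*

*Proof.* Let $\mathcal A_k$ be the antisymmetrizer on $k$ registers. First suppose that $\{P,P^\perp\}$ can be measured exactly.

Maintain a state $\omega$ supported on $\wedge^kV$, starting from $k=0$. In each round with $k<r$, measure $P$ on a fresh $\rho_B$. If that outcome occurs, measure $\mathcal A_{k+1}$ on all $k+1$ registers. Keep the new register if both tests succeed, and otherwise discard it.

Both outcomes of the second test preserve $\wedge^kV\otimes V$. A failed round therefore leaves the old registers supported on $\wedge^kV$.

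We have $P\rho_BP\ge(\delta/2)P$ and

$$\mathcal A_{k+1}=\frac1{k+1}\Big(I-\sum_{i\le k}F_{i,k+1}\Big)(\mathcal A_k\otimes I).$$

The success probability of a round is consequently at least

$$\frac\delta2\operatorname{Tr}[\mathcal A_{k+1}(\omega\otimes P)]=\frac\delta2\,\frac{r-k}{k+1}\ge\frac\delta{2r}.$$

By Markov's inequality, $N_0=\lceil8r^2/\delta\rceil$ rounds produce $|\Psi\rangle$ with probability at least $3/4$. If they fail, output any fixed state on $r$ registers.

A Hadamard test of $e^{i\pi P}=I-2P$ implements the required measurement. Apply Lemma S1(b) to the sampler for $P$, with diamond error $1/(4N_0)$ per round. This gives a physical procedure of cost $C_\lambda$ whose average output $\widetilde\omega$ satisfies

$$\kappa:=\langle\Psi|\widetilde\omega|\Psi\rangle\ge1/2.$$

Finally,

$$|\Psi\rangle\langle\Psi|=\mathcal A_r\,\phi\Big(r-\sum_{i=1}^rP_{B_i}\Big).$$

Lemma S1(a), with $Y=P$ and $\mathcal J=-\sum_iF_{B_iS}$, together with (R4), gives a multiplier for this projector of weight $O(1)$ and cost $C_\lambda$. Applying it on both sides of $\widetilde\omega$ yields exactly $\kappa|\Psi\rangle\langle\Psi|$. ∎

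## Supplementary Note 4. Proof of the resolvent estimator

**Block inversion.** Put $G=(z-H(z))^{-1}$ on the range of $Q$. The Schur complement formula gives the diagonal blocks of $(z-R)^{-1}$ as

$$G\qquad\text{and}\qquad (z-D)^{-1}+(z-D)^{-1}Q^\perp RQ\,G\,QRQ^\perp(z-D)^{-1}.$$

Subtract $z^{-1}$ from each block and take traces. Using $G-z^{-1}Q=GH(z)/z$ and expanding in powers of $D$ proves (5). The first block also shows that $\|G\|\le1/\eta$ when $z$ has distance at least $\eta$ from the spectrum.

If $r=0$, only the first sum in (5) remains, and Lemma 1 holds with $\kappa=1$. Assume now that $r\ge1$.

**The hole identity.** For $v\in V$, define

$$\iota\overline v=\sqrt r\,(\langle v|\otimes I)|\Psi\rangle.$$

Each one-register marginal of $\Psi$ is $P/r$. Hence $\iota$ is a linear isometry on $\overline V$, and $\iota\iota^\dagger=r\operatorname{Tr}_1|\Psi\rangle\langle\Psi|$.

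For $b=PbP$, the operator $\sum_{k=1}^r b_{B_k}$ acts on $\wedge^rV$ as the scalar $\operatorname{Tr}b$. Contracting the first register with $\langle v|$ and relabelling the others gives

$$\Big(\operatorname{Tr}b-\sum_{k=1}^{r-1}b_{B_k}\Big)\iota\overline v=\sqrt r\,(\langle v|b\otimes I)|\Psi\rangle=\iota b^T\overline v.$$

Linearity proves (6). Since $\mathcal L(Y)^\dagger=\mathcal L(Y^\dagger)$, the space $A\otimes\operatorname{ran}\iota$ is invariant under both $\mathcal L(Y)$ and its adjoint.

**The initial operator.** Sample $\kappa\iota\iota^\dagger$ on $B_1\cdots B_{r-1}$ using Lemma S4, and sample $E(z)^\Gamma$ on $AB'$. Multiply on the left by $I-\sum_kF_{B_kB'}$ and discard $B'$. The result represents

$$\kappa\,\mathcal L(E(z)^\Gamma)\,\iota\iota^\dagger=\kappa\,\iota E(z)\iota^\dagger, \tag{S3}$$

with weight and cost $C_\lambda$.

**The inverse.** Put $Z=z-\mathcal L(H(z)^\Gamma)$, and form its Hermitian dilation

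$$M=|0\rangle\langle1|\otimes Z+|1\rangle\langle0|\otimes Z^\dagger.$$

For every $Y$ on $A'B'$,

$$\mathcal L(Y)=\operatorname{Tr}_{A'B'}[\mathcal J_0(I\otimes Y)],\qquad \mathcal J_0=F_{AA'}\Big(I-\sum_{k=1}^{r-1}F_{B_kB'}\Big),$$

and $\|\mathcal J_0\|\le r$. Lemma S1 therefore applies to $M$, with $Y=H(z)^\Gamma$, $\mathcal J=-2|0\rangle\langle1|\otimes\mathcal J_0$ and $W\le C_\lambda$. It gives a multiplier for $\eta^{-1}f_{\rm inv}(M/\eta)$ of weight $O(1/\eta)$ and cost $C_\lambda/\eta^2$.

On $A\otimes\operatorname{ran}\iota$, the operator $Z$ is unitarily equivalent to $z-H(z)$. Its singular values there are at least $\eta$. On this invariant subspace, tensored with the dilation qubit, the multiplier therefore equals

$$|1\rangle\langle0|\otimes Z^{-1}+|0\rangle\langle1|\otimes(Z^\dagger)^{-1}.$$

Tensor (S3) with the known operator $|0\rangle\langle1|$, which can be sampled by (R4). Apply the multiplier and discard all registers. The mean score is $\kappa\operatorname{Tr}[GE(z)]$.

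The score of the sampler in Lemma S4 has mean $\kappa$, which proves part 1 of Lemma 1. Multiply an independent such score by an estimator of the first sum in (5), and add the score just constructed. The sum has mean $\kappa g(z)$ and satisfies the bounds in part 2. The memory is $O((r+1)n)=O(n/\lambda^2)$. ∎

## Supplementary Note 5. Proof of the main theorem

We first bound expected copy counts. Estimates of real quantities are replaced by their real parts.

### One octave

Let $J\ge2$, and suppose that $u\in[\Lambda,1]$ is known. For $\xi,\beta\in(0,1)$, we show that all $p_j$ with $J\le j\le2J$ can be estimated within $\xi u^j$, with failure probability $\beta$, at cost

$$C_\lambda J^2/(\xi\beta)^2. \tag{S4}$$

Use the closed contour formed by the four arcs

$$z(t)=\pm u\exp(1/J-t/2\pm it),\qquad0\le t\le\pi/2.$$

It encloses $[-u,u]$ and satisfies $\lambda/4\le|z|\le2$. For $t\le1/J$ we have $|z|-u\ge u/(2J)$. For $t\ge1/J$,

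$$|\operatorname{Im}z|\ge ue^{-\pi/4}\,\frac{2t}{\pi}\ge\frac u{4J}.$$

Lemma 1 thus applies on the whole contour with $\eta=\lambda/(4J)$.

Choose an arc uniformly, and choose $t$ with density $\mu(t)$ proportional to $e^{-Jt/4}$. Then $\mu(t)\ge(J/4)e^{-Jt/4}$. Obtain a score $s$ at $z(t)$, and for every $j$ set

$$X_j=\pm\frac{4z'(t)}{2\pi i\,\mu(t)}\Big(\frac{z(t)}u\Big)^js,$$

where the sign gives the positive orientation. By (3), $\mathbb EX_j=\kappa p_j/u^j$.

We have $|s|\le C_\lambda J$, $|z/u|^j\le e^{2-Jt/2}$ and $|(z/u)^2-1|=O(t+1/J)$. Therefore

$$|X_j|\le C_\lambda e^{-Jt/4},\qquad |X_{j+2}-X_j|\le C_\lambda/J.$$

Let $e_j$ be the error of the mean of $N$ independent samples of $X_j$. Bounding each expected modulus by a standard deviation gives

$$\mathbb E\max_{J\le j\le2J}|e_j|\le\mathbb E|e_J|+\mathbb E|e_{J+1}|+\sum_{j=J}^{2J-2}\mathbb E|e_{j+2}-e_j|\le\frac{C_\lambda}{\sqrt N}.$$

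By Markov's inequality, $N=C_\lambda/(\xi\beta)^2$ samples give $\max_j|e_j|\le\xi/4$, except with probability $\beta/2$.

With the same failure probability, estimate $\kappa$ within $\xi\lambda^2/4$ and clip the estimate to $[1/2,1]$. Since $|p_j|/u^j\le\lambda^{-2}$, dividing by this estimate recovers every $p_j/u^j$ within $\xi$. This proves (S4).

### All octaves

Set $a=3/\lambda^2$ and $\xi=\varepsilon/a^2$. Process the powers of two $J=2,4,\dots$ not exceeding $K$, maintaining a known $u_J$ with

$$\Lambda\le u_J\le1,\qquad u_J^J\le a\Lambda^J. \tag{S5}$$

The choice $u_2=1$ satisfies (S5). At stage $J$, the octave procedure has error at most

$$\xi u_J^j\le\xi a^2\Lambda^j=\varepsilon\Lambda^j\qquad(J\le j\le2J).$$

Define $u_{2J}^{2J}$ by clipping $\widehat p_{2J}+\xi u_J^{2J}$ to $[\lambda^{2J},1]$. Before clipping, this number is at least $p_{2J}\ge\|R\|^{2J}$. By (F1), it is at most

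$$p_{2J}+2\varepsilon\Lambda^{2J}\le(\lambda^{-2}+2)\Lambda^{2J}\le a\Lambda^{2J}.$$

Thus (S5) persists.

Give stage $J$ failure probability $\beta_J=\sqrt{J/K}/100$. These probabilities sum to less than $0.04$. The total cost is

$$C_\lambda\sum_J\frac{JK}{\varepsilon^2}\le\frac{C_\lambda K^2}{\varepsilon^2}.$$

For $\lambda<0.95$, this is the order required in (7).

### Resolutions close to one

Suppose $\lambda\ge0.95$, so that $C_\lambda=O(1)$. We separate a possible eigenvalue near one from the rest of the spectrum.

Estimate $p_{10}$ within $0.01$, and use $\|R\|^{10}\le p_{10}\le\|R\|^8$.

- If the estimate is at most $0.182$, then $\|R\|\le0.85$. Set $y=0$ and $\varrho=0.9$.
- Otherwise $\|R\|\ge0.8$. By (F1) and (F3), $x_1=\|R\|$ and all other eigenvalues have modulus at most $0.6$. Set $y=x_1$ and $\varrho=0.75$.

In both cases, the circle $|z|=\varrho$ has distance at least $0.05$ from the spectrum. Put $q_j=p_j-y^j$, so that $|q_j|\le0.85^{j-2}$.

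For uniform $z$ on this circle, Lemma 1 gives variables $z^{j+1}s$ with mean $\kappa q_j$ and modulus $O(0.9^j)$. The errors of their sample means satisfy

$$\mathbb E\sum_{j\ge2}0.95^{-j}|e_j|=O(N^{-1/2}).$$

After division by an estimate of $\kappa$, a cost of $O(\zeta^{-2})$ therefore gives, with probability at least $0.99$,

$$|\widehat q_j-q_j|\le\tfrac12\zeta\,0.95^j\qquad\text{for all }j\ge2. \tag{S6}$$

Let $m$ be the largest power of two with $m\le K$ and $m(1-\lambda)\le1$. Then $m\ge2$ and $\Lambda^m\ge(1-1/m)^m\ge1/4$. Take $\zeta=\varepsilon m/(100K)$.

For $J=2,4,\dots,m$, estimate $p_J$ by the parity circuit with failure probability $J/(100m)$. Use accuracy $\varepsilon/200$ for $J<m$, and $\zeta/2$ for $J=m$. Subtract $\widehat q_J$ and clip to $[0,1]$, obtaining $Y_J$. Then

$$|Y_J-y^J|\le\varepsilon/100,\qquad|Y_m-y^m|\le\zeta.$$

Output $\widehat p_j=Y_J^{j/J}+\widehat q_j$, where $J$ is the largest of these orders not exceeding $j$.

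For $j<m$, the exponent lies in $[1,2]$, so the first term has error at most $\varepsilon/50\le0.08\,\varepsilon\Lambda^j$. For $j\ge m$, both $Y_m$ and $y^m$ are at most $\Lambda^m(1+4\zeta)$. The mean value theorem bounds the error by

$$\frac jm\Lambda^{j-m}(1+4\zeta)^{K/m}\zeta\le0.05\,\varepsilon\Lambda^j.$$

Together with (S6), these bounds give (2).

By Hoeffding's inequality, the cost is

$$O\Big(\frac m{\zeta^2}+\sum_{J<m}\frac{J\log(200m/J)}{\varepsilon^2}\Big)=O\Big(\frac{K^2}{m\varepsilon^2}\Big).$$

Since $1/m\le2\max\{1/K,1-\lambda\}$, this is again the order in (7).

In either range of $\lambda$, the total failure probability, including calibration, can be kept below $0.1$. Stop the protocol before it exceeds ten times the bound on its expected cost. This adds failure probability at most $0.1$ and makes (7) a worst-case bound. ∎

## Supplementary Note 6. Proofs of the converses

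Both constructions are diagonal in a product basis, so $R=\rho$.

**Proof of Proposition 1.** We adapt the two-point argument of [6,7]. Put $d=\lceil4/\lambda\rceil$. Let $\rho_v$ have one eigenvalue $v$ and $d$ eigenvalues $(1-v)/d$. This fits in dimension $2^n\ge6/\lambda$. Take

$$v_0=\min\{\lambda,1-1/K\},\qquad v_1=v_0(1+20\varepsilon/K)<1.$$

Since $v_0\ge\lambda/2$, the remaining eigenvalues are at most $v_0/2$. Hence $dp_K/dv\ge Kv_0^{K-1}/2$ on $[v_0,v_1]$, and the two values of $p_K$ differ by at least $10\varepsilon v_0^K$.

For both states $\Lambda^K\le4v_0^K$, because $\lambda^K\le4v_0^K$ and $v_1^K\le ev_0^K$. A valid estimator therefore distinguishes them with probability at least $2/3$. The states commute, so their $N_{\rm total}$-fold product distributions must have total variation distance at least $1/3$.

Pinsker's inequality, followed by the bound of relative entropy by $\chi^2$ divergence, gives

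$$\frac29\le N_{\rm total}\frac{(v_1-v_0)^2}{v_0(1-v_0)}=N_{\rm total}\frac{400\varepsilon^2v_0}{K^2(1-v_0)}.$$

Now use $v_0\le\lambda$ and $1-v_0\ge\frac12(1-\lambda+1/K)$. ∎

**Proof of Proposition 2.** We use a narrow version of the moment-matching spectra in [10,17]. For $\Theta\in\{0,\pi\}$, take eigenvalues

$$\frac1d\Big(1+a\cos\frac{2\pi k+\Theta}{d}\Big),\qquad0\le k<d.$$

They are nonnegative and sum to one. The sum of the $m$th powers of the cosines is independent of $\Theta$ for $m<d$. The two values of $p_j$ therefore differ by at most

$$2d^{1-j}\sum_{m\ge d}\binom jm a^m\le2da^d.$$

Put $\Lambda_0=(1+a)/d$, which bounds $\Lambda$ for both states. For $\Theta=0$, we have $p_K\ge\Lambda_0^K$. For $\Theta=\pi$, the inequality $1-\cos(\pi/d)\ge2/d^2$ gives

$$p_K\le d\Lambda_0^K(1-a/d^2)^K\le\Lambda_0^K/2.$$

The two tolerance intervals are disjoint when $\varepsilon<1/4$. ∎

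## Supplementary Note 7. Fixed memory and the smallest eigenvalue

**Proof of Proposition 3(a).** Put $L_0=2+2\lceil\log_2(8/\varepsilon)\rceil$. Estimate the orders up to $\min\{K,L_0\}$ with the parity circuit. Hoeffding's inequality and a union bound give failure probability $0.1$ at cost $O(L\log L/\varepsilon^2)$.

By (F1) and (F3), $|x_i|\le2^{-1/2}$ for $i\ge2$. Hence $|p_j-x_1^j|\le\varepsilon/8$ for $j\ge L_0$.

For $J=L_0,2L_0,4L_0,\dots$ not exceeding $K$, estimate $p_J$ within $\varepsilon/8$ with failure probability $J/(20K)$, and clip to $[0,1]$. These estimates cost $O(K/\varepsilon^2)$ in total and fail with probability at most $0.1$. For $J\le j\le2J$, the number $\widehat p_J^{\,j/J}$ is within $\varepsilon/2$ of $x_1^j$, and hence within $\varepsilon$ of $p_j$. ∎

**Proof of Proposition 3(b).** Let $u\in[\Lambda,1]$ be known. Put $b=\lceil(2K)^{1/\ell}\rceil$ and $w=c_1\lambda^{-3}$, for a sufficiently large absolute constant $c_1$.

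We show by induction on $i\ge0$ that every $R^j$ with $1\le j\le b^i$ has a PT sampler of weight $wu^j$, cost $(2/\lambda)^{O(bi)}$ and memory $O((i+1)n)$. The cases $j\le2$ follow from a fresh copy and Lemma S2(a).

For $j\ge3$, write $j-2$ as a sum of at most $b$ positive integers not exceeding $b^{i-1}$. Multiplying the corresponding samplers gives $R^{j-2}$ with weight $(4w)^bu^{j-2}$. Since $\|R^{j-2}\|_2\le u^{j-3}$, Lemma S2(b) gives $R\,R^{j-2}R$ with weight $O(u^{j-3})\le wu^j$. The cost grows by a factor $O(b(4w)^{2b})$ and the memory by $O(n)$, which completes the induction.

At level $\ell$, the scores estimate each $p_j$ with $j\le2K$ and have modulus at most $wu^j$. Use them, one order at a time, in place of the octave procedure in the induction (S5). A union bound requires $C_\lambda K\log K/\varepsilon^2$ samples. The factor $K\log K$ is absorbed because $K\le2^{b\ell}$, and $b\le3K^{1/\ell}$. Truncate the copy count as in Supplementary Note 5. ∎

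**Proof of Corollary 1.** Apply Lemma 1 with $\lambda=\gamma$ and $\eta=\gamma^2/4$. For $z=-v+i\eta$, define

$$S(v)=-\eta\operatorname{Im}[z^2g(z)]=\sum_k x_k^2\frac{\eta^2}{(v+x_k)^2+\eta^2}.$$

Estimate $\kappa S(v)$ within $\gamma^2/32$ at all points $v=\gamma,\gamma+\eta,\dots$ in $[\gamma,1]$. Hoeffding's inequality, a union bound and truncation of the copy count achieve this with probability at least $2/3$ from $\gamma^{-O(1)}$ copies. Output the largest $v$ whose estimate is at least $\gamma^2/8$, or zero if there is none.

If $v\ge\nu+\gamma$, then (F1) gives $\kappa S(v)\le\gamma^2/16$, so $v$ is rejected. If $\nu\ge\gamma$, the grid point in $(\nu-\eta,\nu]$ has $\kappa S(v)\ge\gamma^2/4$ and is accepted. If $\nu<\gamma$, the output is nonnegative and hence exceeds $\nu-\gamma$. In all cases it lies within $\gamma$ of $\nu$. ∎
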